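# When Is Experience Replay Necessary? Memory–Regret Trade-offs for Linear Architectures and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** $Q$-learning with function approximation is usually run with a replay buffer that grows with experience. In low-rank MDPs the buffer can be eliminated by replaying policies in place of data, which suggests that it may never be needed. We show that it is needed, and we determine how large it must be. For linear architectures with low Bellman rank, the optimal regret over $K$ episodes with $m$ bits of memory is $\sqrt K+K/m$, up to factors polynomial in the problem dimensions and $\log K$. Thus $\sqrt K$ regret requires about $\sqrt K$ bits, and polylogarithmic memory forces nearly linear regret. Under Bellman closure, a prioritized buffer of polylogarithmic size suffices, even with adversarial initial states. For nonlinear classes of low eluder dimension, the optimal regret is $\sqrt K+K/\sqrt m$, so the memory must be comparable to the entire history. The lower bounds rest on a new inequality for streaming algorithms, which also gives the optimal dependence on the noise level in the memory needed to learn noisy parities.

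## 1 Introduction

Tabular $Q$-learning can discard each transition after one update and still attain $\sqrt K$ regret over $K$ episodes [9]. With function approximation, both practice and theory rely on stored data. Deep $Q$-learning draws its updates from a replay buffer [14, 15], and optimistic value iteration refits its estimates on the whole history [7, 11].

Zanette and Wainwright [23] showed that this storage is avoidable in low-rank MDPs. Their algorithm keeps a short list of policies and regenerates data by running them again. This mechanism, called *policy replay*, gives $\sqrt K$ regret with memory polylogarithmic in $K$. They proposed extending it to function classes of low eluder dimension.

The idea appears to be completely general, since an agent can resample any earlier dataset by rerunning the policies that produced it. This raises a basic question: under the standard conditions that make exploration statistically tractable, is there ever a reason to store experience?

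### 1.1 Our contributions

We show that there is, even when the architecture is linear, and we characterize the trade-off between memory and regret in three standard settings.

**Theorem (informal).** *Up to factors polynomial in the dimension parameters, the horizon, the length of one observation and $\log K$, the minimax regret with $m$ bits of memory is as follows.*

| Function class | Minimax regret | Memory needed for $\sqrt K$ regret |
|---|---|---|
| Linear, Bellman closed | $\sqrt K$, once $m\ge\operatorname{polylog}K$ | $\operatorname{polylog}K$ |
| Linear, low Bellman rank | $\sqrt K+K/m$ | $\sqrt K$ |
| Nonlinear, Bellman closed, low eluder dimension | $\sqrt K+K/\sqrt m$ | $K$ |

The middle row is the main result. Linear regression can be solved exactly from $O(d^2)$ running sums, so the memory cost in that row comes from sequential decision making. The lower bounds apply to every learner. They allow unlimited computation and a fixed initial state, so policy replay is available and does not help. The last row answers the eluder dimension question of [23] in the negative.

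Both lower bounds follow from one lemma. It says, roughly, that $m$ bits of memory can accumulate no more evidence about a hidden parameter than a bounded number of raw samples would provide.

### 1.2 Relation to past work

Near-optimal algorithms for low-rank MDPs [7, 25] keep all past transitions. Apart from policy replay [23], storage has been reduced by alternating periods of learning and not learning, with sublinear regret [12]. Under Bellman closure, ELEANOR [22] attains $\widetilde O(dH\sqrt K)$ regret using the full history. A recent computationally efficient method for that setting replays stored policies [26].

Bellman rank was introduced by Jiang et al. [8], and we use its $Q$-type form [10]. Our first algorithm follows their elimination scheme, with adaptive phase lengths in the spirit of Dong et al. [4]. The new ingredient is a decomposition that reduces the buffer to the square root of the sample size. Our second algorithm combines the confidence sets of [22] with ideas from online subsampling [13], reference value functions [24] and prioritized replay [18]. In [13] subsampling is used to build bonuses, whereas here it compresses the regression targets.

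Memory lower bounds for supervised learning were established by Raz [16] and developed in [3, 6, 19], among others. The closest result is that of Garg, Kothari, Liu and Raz [5]. They proved that learning an $n$-bit parity with bias $\varepsilon$ needs $\Omega(n^2/\varepsilon)$ bits or exponentially many samples, and they conjectured $\Omega(n^2/\varepsilon^2)$. Their bound corresponds to a rate of $K/m$ in the last row of the table. We prove $\Omega(n/\varepsilon^2)$, which has the conjectured dependence on $\varepsilon$ but not on $n$. From [6, 16] we borrow the ideas of truncating likelihood ratios and counting rare informative samples. We replace their moment potential by a telescoping identity, which makes cancellation between samples visible.

Our hard linear instance contains, as one component, the "leaking" chain of Wang, Wang and Kakade [20], which builds on Weisz, Amortila and Szepesvári [21]. Their instances are hard for all learners. Ours are easy for a learner with enough memory.

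## 2 Background and problem formulation

### 2.1 Finite-horizon MDPs and bounded memory

We consider MDPs with horizon $H$, a finite state set at each level, and a finite action set. The random rewards $R_h$ are nonnegative and sum to at most one in each episode. For a function $V$ on states, write
$$(\mathcal T_hV)(s,a)=\mathbb E[R_h+V(s_{h+1})\mid s_h=s,\ a_h=a].$$
The optimal values are $Q_h^\star$ and $V_h^\star$. If the learner follows $\pi^k$ in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$
We assume $K\ge2$. The initial state is a fixed state $s_1$, except in Theorem 3.

An **$m$-bit learner** carries only a string $M_k\in\{0,1\}^m$ from episode $k$ to episode $k+1$. It knows the function class, $K$ and $k$. Its random seed is free, as are computation and scratch space within an episode.

To count bits in the upper bounds, we fix a **word size** $w\ge\log_2K$. States and actions have $w$-bit names. Rewards and feature coordinates are integer multiples of $2^{-w}$. A full replay buffer then occupies $O(KH)$ words, and each running sum used below is stored exactly in $O(1)$ words.

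### 2.2 Structural conditions

The learner is given a class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of action-value functions with values in $[-1,1]$. We always assume $Q^\star\in\mathcal F$. Let $V_h^f(s)=\max_af_h(s,a)$ and $V_{H+1}^f=0$. Let $\pi_f$ be the greedy policy, with ties broken by a fixed order on actions.

The class is **linear** if it consists of the functions $f_{\theta,h}=\langle\phi_h,\theta_h\rangle$ for $\theta$ in a known compact set $\Theta\subset(\mathbb R^d)^H$. Here $\|\phi_h(s,a)\|_2\le1$ and $\|\theta_h\|_2\le B$ for some $B\ge1$. We abbreviate $V^{f_\theta}$ to $V^\theta$.

**Assumption 1 (Bellman closure).** The class is a product $\mathcal F_1\times\dots\times\mathcal F_H$, and $\mathcal T_hV_{h+1}^f\in\mathcal F_h$ for all $f$ and $h$.

**Assumption 2 (Bellman rank $r$).** For each $h$, the matrix
$$\mathcal E_h(f,g)=\mathbb E_{\pi_f}\big[g_h(s_h,a_h)-R_h-V_{h+1}^g(s_{h+1})\big],\qquad f,g\in\mathcal F,$$
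has rank at most $r$.

The low-rank condition of [23] implies Assumption 1. For a linear class, Assumption 1 implies Assumption 2 with $r\le d$.

The **eluder dimension** [17] of $\mathcal F_h$ at scale $\alpha$ is the maximal length of a sequence of state-action pairs with the following property for some $\alpha'\ge\alpha$. At each pair, there are two functions that differ by more than $\alpha'$ although their Euclidean distance on the preceding pairs is at most $\alpha'$.

Throughout, $L=\log(2drBHK)$, with $r=d$ under Assumption 1. The symbols $c$ and $c_0$ denote sufficiently large universal constants.

## 3 Algorithms

### 3.1 Some intuition

With a linear architecture, the only part of the temporal difference error that running sums cannot capture is the maximum over next actions. Adding and subtracting the value of the action actually played gives
$$
f_{\theta,h}(s_h,a_h)-R_h-V^\theta_{h+1}(s_{h+1})
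=\underbrace{\langle\phi_h,\theta_h\rangle-R_h-\langle\phi_{h+1},\theta_{h+1}\rangle}_{\text{affine in }\theta}
-\underbrace{\big(V^\theta_{h+1}(s_{h+1})-\langle\phi_{h+1},\theta_{h+1}\rangle\big)}_{\text{action gap}},\tag{1}
$$
where $\phi_h=\phi_h(s_h,a_h)$ and $\phi_{H+1}=0$.

Only the action gap needs a buffer. It is nonnegative, and for the true parameter its mean is at most the suboptimality $\Delta$ of the current policy. Its variance is therefore $O(\Delta)$. Estimating it to within a fraction of $\Delta$ takes about $1/\Delta$ stored episodes, although the affine part needs $1/\Delta^2$ episodes.

Under Bellman closure we can do better, because the uncertainty about $V^\star_{h+1}$ shrinks at the visited states. If that uncertainty is $W$, it is enough to store the transition with probability about $W^2$. These probabilities have a polylogarithmic sum.

### 3.2 Gap replay

The first algorithm takes a tolerance $\varepsilon\in[1/K,1]$ and uses the parameters
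$$
n_\star=\lceil c_0rL\rceil,\quad \eta=\frac1{26H\sqrt{n_\star}},\quad u_t=\sqrt{\frac{c_0dL}{t}},\quad \tau_t=\varepsilon+\frac{u_t}{\eta},\quad b=\Big\lceil\frac{c_0dL}{\eta^2\varepsilon}\Big\rceil .
$$

**Algorithm 1.** Start with $\mathcal C=\Theta$ and repeat the following phase.

1. Choose $\bar\theta\in\mathcal C$ maximizing $V_1^{\theta}(s_1)$, and play its greedy policy.
2. Keep running sums of $\phi_h$ and $R_h$ over the phase. Store its first $b$ episodes.
3. End the phase after the first $t$ episodes for which $V_1^{\bar\theta}(s_1)$ exceeds their average return by at least $\tau_t$.
4. Let $\widehat S_h(\theta)$ be the average of the affine term in (1) over all $t$ episodes. Let $\widehat G_{h+1}(\theta)$ be the average of the action gap over the stored episodes. Retain those $\theta\in\mathcal C$ for which
$$\widehat G_{h+1}(\theta)\le4\tau_t\quad\text{and}\quad|\widehat S_h(\theta)-\widehat G_{h+1}(\theta)|\le4\eta\tau_t\qquad\text{for all }h.\tag{2}$$

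The memory holds the sums, length and stored episodes of every phase. The set $\mathcal C$ and the choice $\bar\theta$ are recomputed from these. If $\mathcal C$ becomes empty or more than $Hn_\star$ phases are needed, the algorithm stops updating and plays a fixed policy.

### 3.3 Width-prioritized replay

The second algorithm is for Assumption 1, with $\Theta=\prod_h\Theta_h$. It maintains sets $\mathcal C_h$, initially $\Theta_h$, with $\mathcal C_{H+1}=\{0\}$. Define
$$\overline Q_h=\sup_{\theta\in\mathcal C_h}\langle\phi_h,\theta\rangle,\qquad \underline Q_h=\inf_{\theta\in\mathcal C_h}\langle\phi_h,\theta\rangle.$$
Let $\overline V_h$ and $\underline V_h$ be their maxima over actions. The *width* is $W_h=\overline V_h-\underline V_h$. Set $\beta=\sqrt{c_0dL}$.

**Algorithm 2.** Initialize $\Lambda_h=B^{-2}I$ and $z_h=0$. Always act greedily with respect to $\overline Q_h$.

1. On a level-$h$ transition $(s,a,R,s')$ with feature $x$, let $y$ be $\underline V_{h+1}(s')$ rounded to a multiple of $2^{-w}$. Let $p$ be
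$$\min\big\{1,\ (W_{h+1}(s')+1/K)^2+\beta^2\|x\|^2_{\Lambda_h^{-1}}\big\},$$
rounded up to a multiple of $2^{-w}$.
2. With probability $p$, append $(s,a,s',y,p)$ to the level-$h$ buffer. In either case, add $xx^\top$ to $\Lambda_h$ and $(R+y)x$ to $z_h$.
3. Perform an *update* before the first episode, and after any episode at whose end some $\det\Lambda_h$ has more than doubled since the last update. For $h=H,\dots,1$, set
$$\widehat{\mathcal T}_h\theta'=\Lambda_h^{-1}\Big(z_h+\sum_{\text{level-}h\text{ buffer}}\frac{V_{h+1}^{\theta'}(s')-y}{p}\,\phi_h(s,a)\Big),$$
$$\mathcal C_h\leftarrow\big\{\theta\in\mathcal C_h:\ \|\theta-\widehat{\mathcal T}_h\theta'\|_{\Lambda_h}\le5\beta\ \text{ for some }\theta'\in\mathcal C_{h+1}\big\}.$$

At each update the algorithm records the running sums and buffer lengths. Together with the buffers, these determine the sets $\mathcal C_h$. It stops updating and plays a fixed policy if a set becomes empty or the buffers exceed $cd^2H^3L^2$ entries.

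## 4 Main results

### 4.1 Linear architectures with low Bellman rank

We begin with the lower bound.

**Theorem 1 (Replay is necessary).** *For all $K\ge2$ and $1\le m\le K$, there are a linear class and a family of MDPs with*
$$d\le c\log^2K,\qquad H\le c\log K,\qquad B=\sqrt d,\qquad w\le c\log^3K,$$
*such that:*

*(a) Every MDP in the family satisfies $Q^\star\in\mathcal F$ and has Bellman rank at most $d$.*

*(b) Every $m$-bit learner has, on some MDP in the family,*
$$\mathbb E\operatorname{Regret}(K)\ge\frac{K}{768\,m}-1 .$$

The proof is in Appendix B. Gap replay attains the same dependence on $K$ and $m$.

**Theorem 2 (Performance of gap replay).** *For a linear class satisfying Assumption 2 and any $m\ge1$, there is an $m$-bit learner with*
$$\mathbb E\operatorname{Regret}(K)\le c\Big\{r\sqrt{dH^3L^3K}+dr^2H^4L^3w\,\frac Km\Big\}.$$

The proof is in Appendix C.

**Some comments.** Two-armed bandits already force regret $\Omega(\sqrt K)$ [2], so the two theorems establish the middle row of the table.

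On the family in Theorem 1, any memory bound polynomial in $(d,H,r,w,\log K)$ is polylogarithmic in $K$. A learner with such a bound has regret $K/\operatorname{polylog}K$. Streaming algorithms of the kind obtained in [23] therefore cannot attain *any* rate $K^{1-a}$ with $a>0$ under Assumption 2. On the same family, $\widetilde O(\sqrt K)$ stored episodes give regret $\widetilde O(\sqrt K)$.

### 4.2 Linear architectures with Bellman closure

**Theorem 3 (Performance of width-prioritized replay).** *Consider a linear class satisfying Assumption 1, with initial states chosen by an adaptive adversary. Algorithm 2 uses at most $c(d^3H^2L+d^2H^3L^2)$ words, and*
$$\mathbb E\operatorname{Regret}(K)\le c\,dHL\sqrt K .$$

The proof is in Appendix D. The regret matches the full-memory guarantee of [22] up to logarithmic factors. Compared with the $\widetilde O(d^{3/2}H^2\sqrt K)$ bound of [23], it is smaller and needs neither low-rank dynamics nor a fixed initial distribution. Unlike the algorithm of [23], however, ours is not computationally efficient, and we do not treat misspecification.

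### 4.3 Classes of low eluder dimension

**Theorem 4 (A full buffer is necessary).** *For all $K\ge2$ and $m\ge1$, there are a class $\mathcal F$ and a family of MDPs with two actions and $H=2$ such that:*

*(a) Assumption 1 holds. The quantities $\log|\mathcal F|$ and $w$, and the eluder dimension at every scale, are at most $c\log K$.*

*(b) Every $m$-bit learner has, on some MDP in the family,*
$$\mathbb E\operatorname{Regret}(K)\ge\frac{K}{23\sqrt{\min\{m,K\}}}.$$

The proof is in Appendix B.5.

This bound is tight. For a finite $[0,1]$-valued class satisfying Assumption 1, GOLF [10] has regret $\widetilde O(H\sqrt{k\,d_E\log|\mathcal F|})$ over $k$ episodes, where $d_E$ is the eluder dimension at scale $1/\sqrt k$. Run it for $k\asymp\min\{K,m/(Hw)\}$ episodes, storing everything, and then cycle through its $k$ policies. The resulting regret is of order $\sqrt K+K/\sqrt m$, up to the factors suppressed in the table.

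## 5 Discussion

**On policy replay.** Fresh data can test any hypothesis named in advance. Stored data can also be used to decide which hypothesis to test. In our hard instances, checking one candidate takes very little memory. The difficulty is finding the right candidate among superpolynomially many, and this requires examining many observations together.

**On what to store.** The upper bounds identify what a linear architecture needs its buffer for. In Algorithm 1 the buffer estimates only action gaps. In Algorithm 2 it corrects only those bootstrapped targets that were uncertain when first used. Everything else is kept in running sums.

**On the hard instances.** The family in Theorem 1 has $K^{O(\log K)}$ actions and a finite parameter set. Appendix B.4 shows that the parameter set can be made convex if the rank condition is allowed an error of $O(K^{-2})$. We do not know whether the theorem holds with two actions, or when $\Theta$ is a product of balls centered at the origin.

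**Future directions.** Our trade-offs are tight in $K$ and $m$, but not in the dimension or the horizon. Sharpening the third row is related to the remaining factor of $n$ in the conjecture of [5]. It also remains open whether Theorem 3 can be achieved in polynomial time.

## Appendix A. A lower bound for streaming algorithms

Let $\mathcal X=\mathbb F_2^n$ and $N=2^n$. For functions on $\mathcal X$, inner products and $L_q$ norms refer to the uniform probability measure.

Let $P_0$ be a distribution on a finite set, and let $P_x(z)=(1+\xi_z(x))P_0(z)$ be a distribution for each $x\in\mathcal X$. We write $\mathbb P_0$ and $\mathbb E_0$ when $Z_1,\dots,Z_K$ are i.i.d. from $P_0$. Note that $\mathbb E_0\xi_Z(x)=0$. Assume that, for some $\Gamma\ge1$,
$$|\xi_z(x)|\le\Gamma,\qquad \mathbb E_0[\xi_Z(x)\xi_Z(x')]=0\quad\text{for }x\ne x'.\tag{3}$$
For any fixed function $u$, we then have $\mathbb E_0\langle u,\xi_Z\rangle^2\le\Gamma^2\|u\|_\infty^2/N$. By Chebyshev's inequality,
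$$\mathbb P_0\big(|\langle u,\xi_Z\rangle|>a\big)\le\frac{\Gamma^2\|u\|_\infty^2}{a^2N}.\tag{4}$$

Fix $q\in(1,2]$. We define $C$ and $D$, and restrict $N$, by
$$C=(8K^3)^{1/(q-1)},\qquad D=K\Gamma C,\qquad N\ge D^{16}.\tag{5}$$

Call random functions $u_1,\dots,u_K$ *admissible* if $u_t$ is determined by $Z_1,\dots,Z_{t-1}$, with $0\le u_t\le C$ and $\|u_t\|_q\le2$. Call the family **$J$-weak** if, for every admissible sequence, with $\mathbb P_0$-probability at least $1-N^{-1/2}$,
$$\Big\|\sum_{t\in I}u_t\,\xi_{Z_t}\Big\|_q\le\frac12\qquad\text{for all }I\subseteq[K]\text{ with }|I|\le J.\tag{6}$$

**Lemma 1 (Bounded memory, bounded evidence).** *Assume (3) and (5), and suppose the family is $J$-weak for an integer $J\ge\min\{K,2m/n\}$. Let $M_0$ be fixed and $M_t=\Phi_t(M_{t-1},Z_t)\in\{0,1\}^m$ for deterministic maps $\Phi_t$. Let $X$ be uniform on $\mathcal X$, and given $X$ let the $Z_t$ be i.i.d. from $P_X$. Then, for $0\le t\le K$ and every $[0,1]$-valued function $\varphi$,*
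$$\mathbb E\,\varphi(M_t,X)\le K^{-2}+C\max_v\,\langle\varphi(v,\cdot),1\rangle .$$

**Lemma 2 (Two weak families).** *Assume (5). Both families below satisfy (3).*

*(a) Planted subspaces. Let $P_0$ be uniform on pairs $z=(A,y)\in\mathbb F_2^{\ell\times n}\times\mathbb F_2^\ell$. Put $\mathcal X_z=\{x:Ax=y\}$ and*
$$\xi_z(x)=p\,\big(2^\ell\mathbf 1\{x\in\mathcal X_z\}-1\big).$$
*With $\Gamma=2^\ell$ and $q=1+1/\ell$, the family is $J$-weak whenever $0\le p\le1/(24J)$.*

*(b) Noisy parities. Let $P_0$ be uniform on $z=(a,b)\in\mathbb F_2^n\times\{\pm1\}$, and put $\xi_z(x)=\varepsilon b(-1)^{a\cdot x}$. With $\Gamma=1$ and $q=2$, the family is $J$-weak whenever $\varepsilon^2\le1/(32J)$.*

For example, apply Lemma 1 to family (b) with $J=\lceil 2m/n\rceil$, and let $\varphi$ indicate a correct output. If $\varepsilon\le1/8$, it follows that identifying the parity with probability above $1/2$ from $2\le K\le2^{n/64-1}$ samples requires $m\ge n/(128\varepsilon^2)$.

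### A.1 Proof of Lemma 1

**Step 1: truncated likelihood ratios.** Set $F_0=\bar F_0=1$. For memory states $v$ with $\mathbb P_0(M_t=v)>0$, define recursively
$$F_t(v,x)=\mathbb E_0\big[\bar F_{t-1}(M_{t-1},x)\,(1+\xi_{Z_t}(x))\ \big|\ M_t=v\big],$$
$$\bar F_t(v,x)=F_t(v,x)\,\mathbf 1\{F_t(v,x)\le C\}\,\mathbf 1\{\|F_t(v,\cdot)\|_q\le2\}.$$
Then $0\le\bar F_t\le F_t\le2\Gamma C$, and the functions $\bar F_{t-1}(M_{t-1},\cdot)$ are admissible. Moreover,
$$\mathbb P_0(M_t=v)F_t(v,x)=\sum_{(v',z):\,\Phi_t(v',z)=v}\mathbb P_0(M_{t-1}=v')\,\bar F_{t-1}(v',x)\,P_x(z).$$
Induction on $t$ therefore gives
$$\mathbb P_0(M_t=v)\,\bar F_t(v,x)\le\mathbb P(M_t=v\mid X=x).\tag{7}$$

**Step 2: telescoping.** Write $F_t$ for the random function $F_t(M_t,\cdot)$, and similarly $\bar F_t$. Put $U_t=\bar F_{t-1}\xi_{Z_t}$.

Fix $T\le K$. For $t\le T$, the state $M_T$ is conditionally independent of $(M_{t-1},Z_t)$ given $M_t$ under $\mathbb P_0$. Hence, pointwise on $\mathcal X$,
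$$\mathbb E_0[F_t\mid M_T]=\mathbb E_0[\bar F_{t-1}+U_t\mid M_T]\le\mathbb E_0[F_{t-1}\mid M_T]+\mathbb E_0[U_t\mid M_T].$$
Summing over $t$ gives
$$F_T\le1+\mathbb E_0\Big[\sum_{t\le T}U_t\ \Big|\ M_T\Big].\tag{8}$$

**Step 3: states of large norm are rare.** Let $\mathcal B=\{v:\|F_T(v,\cdot)\|_q>2\}$. For $v\in\mathcal B$, define the deterministic function
$$g_v=\big(F_T(v,\cdot)/\|F_T(v,\cdot)\|_q\big)^{q-1}.$$
It has norm one in the dual of $L_q$. It also satisfies $0\le g_v\le\Gamma C$, $\langle g_v,1\rangle\le1$ and $\langle g_v,F_T(v,\cdot)\rangle>2$. Pairing (8) with $g_v$ and averaging over $\mathcal B$ yields
$$\mathbb P_0(M_T\in\mathcal B)\le\mathbb E_0\Big[\mathbf 1\{M_T\in\mathcal B\}\sum_{t\le T}\langle g_{M_T},U_t\rangle\Big].\tag{9}$$

Call $t$ *heavy for $v$* if $|\langle g_v,U_t\rangle|>1/(4K)$. Fix $v$ and apply (4) to $u=g_v\bar F_{t-1}$. Given the past, $t$ is heavy with probability at most $\alpha=16K^2\Gamma^4C^4/N$. By (5), $K\alpha\le16D^4/N\le N^{-1/2}$.

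If $J\ge K$, no state has more than $J$ heavy times. Otherwise $J\ge2m/n$. A union bound over states and over sets of $J+1$ times then shows that some $v$ has more than $J$ heavy times with probability at most
$$2^m(K\alpha)^{J+1}\le2^{m-nJ/2}N^{-1/2}\le N^{-1/2}.$$

Thus, outside an event of probability $2N^{-1/2}$, every $v\in\mathcal B$ has at most $J$ heavy times and (6) holds for the $U_t$. In that case the heavy times contribute at most $1/2$ to the sum in (9), by Hölder's inequality. The other times contribute at most $1/4$. On the exceptional event, the sum is at most $K\Gamma C=D$. Therefore
$$\mathbb P_0(M_T\in\mathcal B)\le\tfrac34\,\mathbb P_0(M_T\in\mathcal B)+2DN^{-1/2},$$
which gives $\mathbb P_0(M_T\in\mathcal B)\le8D^{-7}$.

**Step 4: truncation removes little mass.** For $v\notin\mathcal B$, the mass removed at time $T$ is at most
$$\|F_T(v,\cdot)\|_q^q/C^{q-1}\le1/(2K^3).$$
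The states in $\mathcal B$ lose expected mass at most $2\Gamma C\cdot8D^{-7}\le1/(2K^3)$.

Since $\mathbb E_0\langle F_T,1\rangle=\mathbb E_0\langle\bar F_{T-1},1\rangle$, we conclude that $\mathbb E_0\langle\bar F_t,1\rangle\ge1-K^{-2}$ for all $t\le K$. By (7), the law of $(M_t,X)$ is the measure $N^{-1}\mathbb P_0(M_t=v)\bar F_t(v,x)$ plus a nonnegative measure of mass at most $K^{-2}$. The lemma follows because $\bar F_t\le C$. ∎

### A.2 Proof of Lemma 2

**(a)** Let $\chi_z=2^\ell\mathbf 1_{\mathcal X_z}$. Under $P_0$, the events $\{x\in\mathcal X_Z\}$ are pairwise independent and have probability $2^{-\ell}$. So both $\chi_z-1$ and $\xi_z$ satisfy (3).

Apply (4) to $\chi_z-1$ with $u=u_t^q\le C^2$. Except with probability $K\Gamma^2C^4/N\le N^{-1/2}$, we have $\langle u_t^q,\chi_{Z_t}-1\rangle\le1$ for all $t$. Since $\chi_z^q=2\chi_z$,
$$\|u_t\chi_{Z_t}\|_q^q=2\langle u_t^q,\chi_{Z_t}\rangle\le2(2^q+1)\le10.$$
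Hence $\|u_t\xi_{Z_t}\|_q\le12p$, and the triangle inequality gives (6).

**(b)** Condition (3) is the orthogonality of characters. Put $U_t=u_t\xi_{Z_t}$, so that $\|U_t\|_2\le2\varepsilon$.

For $s<t$, the function $u_tU_s$ is determined before time $t$ and is bounded by $C^2$. By (4), all pairs satisfy $|\langle U_s,U_t\rangle|\le1/(8K^2)$, except with probability $32K^6C^4/N\le N^{-1/2}$. On that event,
$$\Big\|\sum_{t\in I}U_t\Big\|_2^2\le4\varepsilon^2J+\frac18\le\frac14 .\qquad∎$$

## Appendix B. Proofs of Theorems 1 and 4

The instance for Theorem 1 has three parts. Random contexts carry weak information about a hidden parameter $x$. A chain of lock states prevents wrong guesses from revealing their values. Finally, a branch too rare to be observed makes the Bellman rank exactly small.

### B.1 Construction and main argument

Set $\ell=\lceil2\log_2K\rceil$ and $H=\ell+3$. Let $p$ be the power of two in $(1/(48m),1/(24m)]$. Use the planted subspace family with $n=\lceil16\log_2D\rceil=O(\log^2K)$. Then Lemma 1 applies with $J=m$.

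Under $P_x$, the matrix $A$ is uniform. With probability $p$ we have $y=Ax$, and otherwise $y$ is uniform. Consequently,
$$P_x(x\in\mathcal X_z)=p':=p+(1-p)2^{-\ell},\qquad P_x(j\in\mathcal X_z)=2^{-\ell}\quad(j\ne x).\tag{10}$$

Let $d_0$ be the least power of two that is at least $70n$, and put $d=d_0+1$. Choose vectors $\sigma_j\in\{\pm1\}^{d_0}$, for $j\in\mathcal X$, with $|\sigma_i^\top\sigma_j|\le d_0/5$ whenever $i\ne j$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $N^2e^{-d_0/50}<1$. Define
$$\theta_j=(1,\sigma_j),\qquad \psi_i=\Big(\frac38,\ \frac{5\sigma_i}{8d_0}\Big),\qquad e=(1,0,\dots,0),\qquad \kappa_{ij}=\psi_i^\top\theta_j.$$
Then $\kappa_{jj}=1$, and $\kappa_{ij}\in[1/4,1/2]$ for $i\ne j$.

The class $\mathcal F$ contains one hypothesis for each $j\in\mathcal X$, which uses $\theta_j$ at every level. We write $V^j$ and $\pi_j$ for its value function and greedy policy.

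The actions are *stop* and *guess $j$* for $j\in\mathcal X$. Ties are broken in favor of stop. There is an absorbing state $\bot$ with zero features and rewards, and "pay $u$" means that the agent receives $u$ and moves to $\bot$. Put
$$\gamma=\tfrac32\,2^{-\ell},\qquad v^\star=\gamma+\tfrac1{16}(7+p').$$
The table defines the MDP $\mathcal M_x$. Unlisted rewards are zero. An unlisted action is a copy of stop and does not count as a guess.

| Level and state | Action | Feature | Outcome |
|---|---|---|---|
| $1$, $s_1$ | any | $v^\star e$ | Move to a context $z\sim P_x$ with probability $1/2$, to $\dagger$ with probability $\gamma$, and otherwise to $\bot$. |
| $2$, context $z$ | stop | $\frac78e$ | Pay $7/8$. |
| | guess $j\in\mathcal X_z$ | $\psi_j$ | If $j=x$, pay $1$. Otherwise move to $\mathsf L_j$. |
| $3\le h\le H$, lock $\mathsf L_i$ | stop | $\frac14e$ | Pay $1/4$. |
| | guess $j\ne i$ | $\kappa_{ij}\psi_j$ | If $j=x$ or $h=H$, pay $\kappa_{ij}\kappa_{jx}$. Otherwise move to $\mathsf L_j$ with probability $\kappa_{ij}$, and else to $\bot$. |
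| $2$, $\dagger$ | stop | $0$ | Pay $0$. |
| | guess $j$ | $\psi_j$ | If $j=x$, pay $1$. Otherwise receive $\kappa_{jx}-1/4$ and move to $\mathsf D_j$ or $\bot$ with equal probability. |
| $3$, $\mathsf D_j$ | stop | $\frac12e$ | Pay $1/2$. |
| | guess the same $j$ | $\psi_j$ | Pay $\kappa_{jx}$. |

The features do not depend on $x$ and have norm at most one. Returns lie in $[0,1]$. State names need $O(\ell n)$ bits, and all features and rewards are dyadic with $O(\log K)$ bits. This gives the stated bounds on $d,H,B$ and $w$.

The theorem follows from two lemmas.

**Lemma 3 (Structure).** *In $\mathcal M_x$, hypothesis $x$ equals $Q^\star$, and the Bellman rank is at most $d$.*

**Lemma 4 (The secret is never guessed).** *Let $X$ be uniform on $\mathcal X$. An $m$-bit learner run on $\mathcal M_X$ for $K$ episodes guesses $X$ with probability at most $5/K$.*

Lemma 3 is part (a). For part (b), let $T$ count the episodes that visit a context $z$ with $X\in\mathcal X_z$. By (10), $\mathbb ET\ge pK/2$.

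At such a context the optimal value is $1$, and every action other than guessing $X$ has value at most $7/8$. Expected regret equals the expected sum of the gaps $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$. Using Lemma 4 and $T\le K$,
$$\mathbb E\operatorname{Regret}(K)\ge\frac18\,\mathbb E\big[T\,\mathbf 1\{X\text{ is never guessed}\}\big]\ge\frac18\Big(\frac{pK}2-5\Big)\ge\frac K{768m}-1.$$
This holds on average over $X$, and hence for some $x$. ∎

### B.2 Proof of Lemma 3

A product of two off-diagonal entries of $\kappa$ is at most $1/4$. For every hypothesis $l$, it follows that
$$V^l(\mathsf L_i)=\kappa_{il}-\tfrac34\mathbf 1\{l=i\},\qquad V^l(\mathsf D_j)=\tfrac12+\tfrac12\mathbf 1\{l=j\}.\tag{11}$$
Also $V^l(z)=\frac78+\frac18\mathbf 1\{l\in\mathcal X_z\}$ and $V^l(\dagger)=1$.

**Realizability.** We check the Bellman equations for hypothesis $x$. Every paying action pays its predicted value. By (11), a guess $j\ne x$ has backup

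- $\kappa_{jx}$ at a context,
- $\kappa_{ij}\kappa_{jx}$ at $\mathsf L_i$,
- $(\kappa_{jx}-\frac14)+\frac12\cdot\frac12=\kappa_{jx}$ at $\dagger$.

Each equals the predicted value. The backup at $s_1$ is $v^\star$ by (10).

**Bellman rank.** At level one, $\mathcal E_1(j,l)$ does not depend on $j$, so the rank is at most one.

The policy $\pi_j$ guesses $j$ at contexts with $j\in\mathcal X_z$ and stops at other contexts. It guesses $j$ at $\dagger$ and at $\mathsf D_j$, and it stops at $\mathsf L_j$. Stopping has zero Bellman error under every hypothesis.

For $j\ne x$, a context containing $j$ is visited with probability $2^{-\ell}/2=\gamma/3$. By (11),
$$\mathcal E_2(j,l)=\frac\gamma3\cdot\frac34\,\mathbf 1\{l=j\}+\gamma\Big(\kappa_{jl}-\kappa_{jx}-\frac14\mathbf 1\{l=j\}\Big)=\gamma\,\psi_j^\top(\theta_l-\theta_x).$$
The first coordinate of $\theta_l-\theta_x$ vanishes, so these rows span at most $d_0$ dimensions. The row $j=x$ adds at most one.

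Finally, $\mathcal E_3(j,l)=\frac\gamma2\mathbf 1\{j\ne x\}\,\psi_j^\top(\theta_l-\theta_x)$, and $\mathcal E_h=0$ for $h\ge4$. ∎

### B.3 Proof of Lemma 4

For each episode $k$, draw a potential context $Z_k\sim P_X$ and independent uniform variables $\omega_{k,h}\in[0,1]$ that drive all other transitions. A lock transition succeeds when $\omega_{k,h}\le\kappa_{ij}$.

Using the same variables and the same seed, define a *blind run* of the learner. Its environment replaces $\dagger$ by $\bot$, treats every guess as wrong, and pays zero for guesses at level $H$. The blind run depends on $X$ only through the $Z_k$.

The two runs agree, and neither guesses $X$, unless one of the following occurs in some episode.

1. The state $\dagger$ is drawn. This has probability $\gamma\le\frac32K^{-2}$.
2. The blind run reaches a lock at level $H$. This requires $\omega_{k,h}\le1/2$ for $h=3,\dots,H-1$, which has probability $2^{-\ell}\le K^{-2}$.
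3. The blind run guesses $X$.

To bound the third probability, condition on the seed and on all $\omega_{k,h}$. The blind memory then has the form $M_k=\Phi_k(M_{k-1},Z_k)$. The guesses in episode $k$ form a set $\mathcal G_k(M_{k-1},Z_k)$ of size at most $H$.

Let $\varphi(v,x)=P_x\big(x\in\mathcal G_k(v,Z)\big)$. Since $P_x\le2\Gamma P_0$, we have $\langle\varphi(v,\cdot),1\rangle\le2\Gamma H/N$. By Lemma 1, the third event has probability at most
$$K^{-2}+2C\Gamma H/N\le2K^{-2}$$
in episode $k$. Summing the three bounds over $K$ episodes proves the lemma. ∎

### B.4 A convex variant

Enlarge the parameter set at each level, independently, to $\{(1,u):\|u\|_2\le\sqrt{d_0}\}$. At a context, guess $j$ beats stop only if $\sigma_j^\top u>\frac45d_0$. This holds for at most one $j$, because $\|\sigma_i+\sigma_j\|_2^2\le\frac{12}5d_0<(\frac85)^2d_0$ for $i\neq j$.

By (10), the trajectory law of every greedy policy is then within $O(K^{-2})$, in total variation, of one of two laws. One is that of always stopping, and the other is that of guessing $x$ when it is available. Each matrix $\mathcal E_h$ is therefore entrywise within $O(K^{-2})$ of a matrix of rank at most two. The regret lower bound is unchanged.

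### B.5 Proof of Theorem 4

Use the noisy parity family with
$$n=\lceil16\log_2(8K^4)\rceil,\qquad J=\min\{m,K\},\qquad \varepsilon=(32J)^{-1/2}.$$
In each episode, draw $(a,b)\sim P_x$. The agent moves from $s_1$ to state $a$, chooses $y\in\{\pm1\}$, and receives $\mathbf 1\{y=b\}$.

Let $\mathcal F_1$ contain only the constant $(1+\varepsilon)/2$. Let $\mathcal F_2$ consist of the functions
$$f_x(a,y)=\tfrac12+\tfrac\varepsilon2\,y\,(-1)^{a\cdot x},\qquad x\in\mathcal X.$$
The mean reward is $f_x$, and every member of $\mathcal F_2$ has maximum $(1+\varepsilon)/2$ at every state. Thus Assumption 1 holds and $Q^\star\in\mathcal F$.

Differences $f_x-f_{x'}$ take values in $\{0,\pm\varepsilon\}$. In an eluder sequence, the witnessing functions must therefore agree at all earlier points and disagree at the current one. The states in the sequence are then linearly independent over $\mathbb F_2$, so its length is at most $n$. This proves (a).

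For (b), fix the seed and draw $X$ uniformly. The memory evolves as in Lemma 1. In a given episode, a memory state $v$ determines a rule $\pi_v:\mathbb F_2^n\to\{\pm1\}$. Its regret is $\frac\varepsilon2(1-\widehat\pi_v(X))$, where $\widehat\pi_v(x)=\mathbb E_a[\pi_v(a)(-1)^{a\cdot x}]$.

By Parseval's identity, $\langle|\widehat\pi_v|,1\rangle\le N^{-1/2}$. Lemma 1 now gives
$$\mathbb E\,|\widehat\pi_{M_{k-1}}(X)|\le K^{-2}+CN^{-1/2}\le\tfrac12.$$
The expected regret is therefore at least $\varepsilon K/4\ge K/(23\sqrt J)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Main argument

Let $\theta^\star$ represent $Q^\star$. Let $f^j$ be the hypothesis chosen in phase $j$, let $t_j$ be the length of that phase, and put
$$\Delta_j=V_1^{f^j}(s_1)-V_1^{\pi_{f^j}}(s_1)=\sum_{h=1}^H\mathcal E_h(f^j,f^j).\tag{12}$$

**Lemma 5 (Accuracy of a phase).** *With probability at least $1-1/K$, the parameter $\theta^\star$ is never removed, and every phase satisfies $\Delta_j\le3\tau_{t_j}$. On the same event, every completed phase satisfies $\Delta_j\ge\varepsilon/2$, and each $\theta$ that it retains satisfies*
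$$|\mathcal E_h(f^j,f_\theta)|\le18\eta\Delta_j\qquad\text{for all }h.$$

**Lemma 6 (Number of phases).** *On the event of Lemma 5, at most $H(n_\star-1)$ phases are completed.*

On this event there are at most $Hn_\star$ phases, and the algorithm never stops updating. By optimism, each episode of phase $j$ has regret at most $\Delta_j$. The Cauchy–Schwarz inequality gives
$$\operatorname{Regret}(K)\le3\sum_jt_j\tau_{t_j}\le3\varepsilon K+\frac3\eta\sqrt{c_0dL\,Hn_\star K}=O\big(\varepsilon K+r\sqrt{dH^3L^3K}\big).$$
The failure event adds at most one to the expected regret.

Each phase stores $O(H(b+d))$ words, for a total of at most $c'dr^2H^4L^3/\varepsilon$ words with $c'$ universal. Choose
$$\varepsilon=\max\{1/K,\ c'dr^2H^4L^3w/m\}.$$
If this value exceeds one, any fixed policy meets the claimed bound. ∎

### C.2 Proof of Lemma 5

Given the past, the episodes of a phase form an initial segment of an i.i.d. sequence. Let $S_h(\theta)$ and $G_{h+1}(\theta)$ be the means of the affine term and of the action gap in (1). Then $\mathcal E_h(f^j,f_\theta)=S_h(\theta)-G_{h+1}(\theta)$.

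Both terms are bounded and $2$-Lipschitz in $(\theta_h,\theta_{h+1})$. The gap lies in $[0,2]$, so its variance is at most twice its mean. Apply Hoeffding's and Bernstein's inequalities on a $1/K$-net of these parameter pairs, whose log-cardinality is $O(dL)$. With probability at least $1-1/K$, for all phases, levels, parameters and $t\le K$, the averages over the first $t$ episodes satisfy
$$|\widehat\Delta^{(t)}-\Delta_j|\le u_t,\qquad|\widehat S_h^{(t)}-S_h|\le u_t,\qquad|\widehat G_h^{(t)}-G_h|\le u_t\sqrt{G_h}+u_t^2.\tag{13}$$
Here $\widehat\Delta^{(t)}$ is the statistic in step 3. The discretization error is absorbed because $u_t^2\ge c_0dL/K$.

Consider a phase of length $t$ that begins with $\theta^\star\in\mathcal C$. Write $\tau=\tau_t$ and $\Delta=\Delta_j$. If $t\ge2$, the test failed at time $t-1$, so $\Delta\le\tau_{t-1}+u_{t-1}\le3\tau$. If $t=1$, then $\Delta\le1\le\tau$.

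Suppose the phase is completed. Then $\tau\le\widehat\Delta^{(t)}\le1$ and $\Delta\ge\tau-u_t\ge\tau/2\ge\varepsilon/2$. Also $u_t\le\eta\tau$ and $u_b^2\le\eta^2\varepsilon$, so $u_{\min\{t,b\}}^2\le\eta^2\tau$. The estimates used in (2) thus satisfy
$$|\widehat S_h-S_h|\le\eta\tau,\qquad|\widehat G_h-G_h|\le\eta\sqrt{\tau G_h}+\eta^2\tau.\tag{14}$$

The mean action gaps of $\theta^\star$ sum to the suboptimality of $\pi_{f^j}$. By optimism, $G_h(\theta^\star)\le\Delta\le3\tau$. The second error in (14) is then at most $3\eta\tau$. Since $S_h(\theta^\star)=G_{h+1}(\theta^\star)$, the parameter $\theta^\star$ satisfies (2).

Conversely, suppose $\theta$ satisfies (2). Then $G_{h+1}(\theta)\le5\tau+\sqrt{\tau G_{h+1}(\theta)}$, so $G_{h+1}(\theta)\le9\tau$. The second error in (14) is at most $4\eta\tau$. Hence
$$|\mathcal E_h(f^j,f_\theta)|\le\eta\tau+4\eta\tau+4\eta\tau\le18\eta\Delta.$$
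Induction over phases completes the proof. ∎

### C.3 Proof of Lemma 6

By (12), each completed phase has a level $h$ with $\mathcal E_h(f^j,f^j)\ge\Delta_j/H$. Suppose that $n_\star$ completed phases share the same level, and relabel them $1,\dots,n_\star$ in order. In particular, $n_\star\le K$.

The matrix $(\mathcal E_h(f^i,f^j))_{i,j}$ has rank at most $r$ and entries in $[-3,3]$. Express its rows in a basis of rows of maximal volume. By Cramer's rule,
$$\mathcal E_h(f^i,f^j)=X_i^\top Y_j\qquad\text{with }X_i\in[-1,1]^r,\quad Y_j\in[-3,3]^r.$$
Put $\widetilde X_i=X_i/\Delta_i$, so that $\|\widetilde X_i\|_2^2\le4rK^2$. Define
$$A_j=\frac{I}{18rH^2}+\sum_{i<j}\widetilde X_i\widetilde X_i^\top.$$
The hypothesis $f^j$ was retained by all earlier phases. Lemma 5 therefore gives
$$\|Y_j\|_{A_j}^2\le\frac1{2H^2}+n_\star(18\eta)^2\le\frac1{H^2}.$$
Since $\widetilde X_j^\top Y_j\ge1/H$, we have $\|\widetilde X_j\|_{A_j^{-1}}\ge1$. Thus $\det A_{j+1}\ge2\det A_j$. Bounding the final determinant by its trace gives
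$$2^{n_\star}\le(1+72rH^2K^3)^r.$$
This contradicts $n_\star\ge c_0rL$ when $c_0$ is large. ∎

## Appendix D. Proof of Theorem 3

### D.1 Main argument

We analyze Algorithm 2 without its buffer cap and show that the cap is not exceeded. For $\theta'\in\Theta_{h+1}$, let $\mathcal T_h\theta'\in\Theta_h$ be a parameter representing $\mathcal T_hV_{h+1}^{\theta'}$. The parameters $\theta_h^\star=\mathcal T_h\theta_{h+1}^\star$, with $\theta^\star_{H+1}=0$, represent $Q^\star$.

**Lemma 7 (Subsampled backups).** *With probability at least $1-1/(2K)$, at every update and every level,*
$$\|\widehat{\mathcal T}_h\theta'-\mathcal T_h\theta'\|_{\Lambda_h}\le5\beta\qquad\text{for all }\theta'\in\mathcal C_{h+1}.$$

Work on this event. Induction over updates and levels shows that $\theta_h^\star\in\mathcal C_h$ at all times.

Let a superscript $k$ denote quantities at the start of episode $k$. Let $\mathbb E_k$ condition on the past and on $s_1^k$. Define
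$$e_h^k(s,a)=\min\big\{2,\ 15\beta\|\phi_h(s,a)\|_{(\Lambda_h^k)^{-1}}\big\}.$$
Since the last update, the matrix $\Lambda_h$ has increased and its determinant has at most doubled. So $\Lambda_h^k$ is at most twice its value at that update.

By Lemma 7, each $\theta\in\mathcal C_h^k$ is therefore within $10\sqrt2\,\beta\le15\beta$ of $\mathcal T_h\theta'$ in the $\Lambda_h^k$-norm, for some $\theta'\in\mathcal C_{h+1}^k$. It follows that, pointwise,
$$\mathcal T_h\underline V_{h+1}^k-e_h^k\le\underline Q_h^k\le Q_h^\star\le\overline Q_h^k\le\mathcal T_h\overline V_{h+1}^k+e_h^k.\tag{15}$$

We use two standard facts. The elliptic potential inequality [1] states that
$$\sum_k\min\big\{1,\|\phi_h(s_h^k,a_h^k)\|^2_{(\Lambda_h^k)^{-1}}\big\}\le2d\log(1+KB^2).$$
For adapted variables $Y_k\in[0,1]$, each of the inequalities
$$\sum_kY_k\le2\sum_k\mathbb E_kY_k+\log\tfrac1\delta,\qquad\sum_k\mathbb E_kY_k\le2\sum_kY_k+2\log\tfrac1\delta\tag{16}$$
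holds with probability at least $1-\delta$. We apply each once per level, with $\delta=1/(4HK)$. The second, together with the potential inequality, gives
$$\sum_k\mathbb E_k\,e_h^k(s_h,a_h)^2=O(d^2L^2).\tag{17}$$

**Regret.** Unrolling (15) along the greedy policy bounds the regret in episode $k$ by $\sum_h\mathbb E_ke_h^k$. By (17) and Cauchy–Schwarz, the total is $O(dHL\sqrt K)$.

**Memory.** Equation (15) also gives
$$W_h^k(s)\le2\,\mathbb E_{\pi^k}\Big[\sum_{h'\ge h}e_{h'}^k\ \Big|\ s_h=s\Big].$$
By Jensen's inequality, $\mathbb E_kW_h^k(s_h)^2\le4H\sum_{h'}\mathbb E_k(e_{h'}^k)^2$. The storage probability satisfies
$$p_h^k\le2W_{h+1}^k(s_{h+1})^2+(e_h^k)^2+3/K.$$
Hence (17) yields $\sum_k\mathbb E_kp_h^k=O(d^2H^2L^2)$ at each level. By the first inequality in (16), the buffers hold $O(d^2H^3L^2)$ entries in total, so the cap is not exceeded.

There are $O(dHL)$ updates, and each records $O(d^2H)$ words. This proves the memory bound. The failure events have total probability at most $1/K$ and add at most one to the expected regret. ∎

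### D.2 Proof of Lemma 7

Fix a level $h$ and index its transitions by the episode $i$. Let $x_i$ be the feature, let $\Lambda_i$ be the matrix before $x_i$ is added, and let $I_i$ indicate that the transition is stored. The process is stopped if the algorithm stops updating.

For fixed $\theta'\in\Theta_{h+1}$, let $\widetilde V_i$ be $V_{h+1}^{\theta'}$ clipped to $[\underline V_{h+1}^i,\overline V_{h+1}^i]$. Define the transition noise and the sampling noise by
$$\nu_i=R_i+\widetilde V_i(s_i')-(\mathcal T_h\widetilde V_i)(s_i,a_i),\qquad\zeta_i=\Big(\frac{I_i}{p_i}-1\Big)\big(\widetilde V_i(s_i')-y_i\big).$$
For fixed $u\in\mathbb R^d$, let $\alpha_i$ be $x_i^\top u$ clipped to absolute value at most $\beta\|x_i\|_{\Lambda_i^{-1}}$.

Put $\rho_i=W_{h+1}^i(s_i')+1/K$, so that $|\widetilde V_i(s_i')-y_i|\le\rho_i$. If $p_i=1$, then $\zeta_i=0$. Otherwise $p_i\ge\rho_i^2+\alpha_i^2$. In both cases, conditionally on the transition,
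$$\mathbb E\zeta_i=0,\qquad\mathbb E\zeta_i^2\le1,\qquad|\alpha_i\zeta_i|\le\tfrac12.$$
It follows that $\mathbb Ee^{\alpha_i\zeta_i}\le e^{\alpha_i^2}$.

Given the history up to $(s_i,a_i)$, the variable $\nu_i$ is centered and lies in an interval of length three. By Hoeffding's lemma,
$$\exp\Big(\sum_{i\le k}\alpha_i(\nu_i+\zeta_i)-3\sum_{i\le k}\alpha_i^2\Big)$$
is a supermartingale.

Since $p_i\ge K^{-2}$, its exponent is Lipschitz in $(u,\theta')$ on $\{\|u\|_2\le\beta B\}\times\Theta_{h+1}$, with a constant polynomial in $K,B,\beta$. A net of log-cardinality $O(d\log(KB\beta))$ therefore approximates the exponent to within one. Apply Ville's inequality on this net. For large $c_0$, with probability at least $1-1/(2K)$,
$$\sum_{i\le k}\alpha_i(\nu_i+\zeta_i)\le3\sum_{i\le k}\alpha_i^2+\beta^2\tag{18}$$
simultaneously for all $h$, all $k$, and all $(u,\theta')$ in this set.

Now consider an update with matrix $\Lambda$, and take $\theta'\in\mathcal C_{h+1}$. The confidence sets decrease, so $\widetilde V_i=V_{h+1}^{\theta'}$ for every earlier episode $i$.

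If $\|u\|_\Lambda\le\beta$, then $\|u\|_2\le\beta B$. Moreover $\Lambda_i\preceq\Lambda$ implies $\alpha_i=x_i^\top u$, and $\sum_i\alpha_i^2\le\beta^2$. Taking the supremum over such $u$ in (18) gives
$$\Big\|\sum_ix_i(\nu_i+\zeta_i)\Big\|_{\Lambda^{-1}}\le4\beta.$$
Finally, Bellman closure gives
$$\widehat{\mathcal T}_h\theta'-\mathcal T_h\theta'=\Lambda^{-1}\Big(\sum_ix_i(\nu_i+\zeta_i)-B^{-2}\,\mathcal T_h\theta'\Big).$$
The last term contributes at most $1\le\beta$ in the $\Lambda$-norm, which proves the lemma. ∎
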